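# Network Causal Effect Identification In Graphical Models Of Co-Occurring Contagion And Latent Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network studies often treat contagion and latent confounding as rival explanations of dependence between units. Wu and Bhattacharya (2024) identify network causal effects when the two never act on the same set of variables and no hidden variable affects both treatments and outcomes. We remove both restrictions for hidden variables with finitely many values. Suppose that every tie carries such a variable, that it affects the treatments and outcomes at both ends, and that outcomes are continuous or have sufficiently many levels. Under a mild degree condition, we prove that network effects are generically identified if and only if contagion acts on at least one set of variables reached by the confounders. Thus co-occurrence of the two mechanisms is exactly what permits identification. The result requires no parametric form, no designated instruments or negative controls, and no knowledge of where contagion acts. Under parameter sharing, weak contagion and local rank conditions, the effects can also be estimated at the parametric rate from one realization of the network.

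## 1. Introduction

Friends may behave alike because they influence each other, or because they share circumstances that the investigator did not record. Telling these apart is notoriously difficult (Shalizi and Thomas, 2011). In many studies both are plausible, and the unrecorded circumstances may also affect who is treated. We ask whether causal effects can be recovered in that situation.

Graphical work on this question builds on the causal reading of chain graphs (CGs) by Lauritzen and Richardson (2002). Tchetgen Tchetgen et al. (2021) developed auto-g-computation for fully observed CGs. Shpitser (2015) introduced segregated graphs, in which no variable is subject to both contagion and latent confounding, and Sherman and Shpitser (2018) gave a complete identification algorithm for a class of them. Wu and Bhattacharya (2024) consider layers of covariates $L$, treatments $A$ and outcomes $Y$, each either contagious or confounded within itself. Their Theorem 1 states that

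$$\mathbb E[Y_i\mid \mathrm{do}(a)]=\int p(l)\,\mathbb E[Y_i\mid a,l]\,dl. \tag{1}$$

They leave open models in which both mechanisms occur in one layer.

Teh et al. (2026) allow equilibrium and confounding in one graph and select adjustment sets, but no such set exists when a hidden variable points into both $A_i$ and $Y_i$. Approaches to confounding that cannot be adjusted for use other resources. These include linearity and instruments (Bramoullé et al., 2009), negative controls (Egami and Tchetgen Tchetgen, 2021), substitute confounders (Khot et al., 2025), parametric spatial dependence (Tang et al., 2026), and low-rank structure in an Ising model observed over time (Paschalidis et al., 2026).

We keep the directed edges of Wu and Bhattacharya, and allow the hidden variable on a tie to reach several layers, contagious or not. Our contributions are as follows.

1. We classify all 64 placements of contagion and confounding by whether $\mathbb E[Y_i\mid\mathrm{do}(a)]$ is generically identified (Theorem 1). When treatments and outcomes are confounded, (1) is generically wrong, and generic identification holds exactly when some layer carries both mechanisms. In that case peer effects are identified too. This gives identification on a model that strictly contains that of Wu and Bhattacharya (Corollary 1).
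2. We show that the identifying argument is local, and obtain an estimator that converges at the parametric rate from a single network, uniformly over units and interventions (Theorem 2).

Several ideas come from work on latent variables and tensors. We use generic identifiability in the spirit of Allman et al. (2009). Gassiat et al. (2016) and Gu (2022) show that dependence among hidden variables can restore identifiability. Gu's theorem, in which each hidden variable has two observed children, is the closest to ours. There, each observed variable has one hidden parent, and the observed variables are conditionally independent. Here they have several hidden parents and may interact, while the hidden variables are independent. We also borrow conditioning on separators from Anandkumar et al. (2012), and the gauge transformations and operator algebra of an edge from tensor network theory (Molnar et al., 2018). To our knowledge, the role of contagion in removing that gauge freedom is new.

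## 2. Model and Problem Setup

The network $\mathcal F$ is a known simple graph on $N$ units, whose edges we call *ties*. Let $\mathcal N_i$ consist of $i$ and its friends. For a unit or set of units $K$, let $\partial K$ be the set of ties with an endpoint in $K$.

Unit $i$ has observed variables $(L_i,A_i,Y_i)$. Their state spaces $\mathcal L,\mathcal A,\mathcal Y$ are compact subsets of Euclidean spaces. Each has at least two points and a finite reference measure of full support. Finite sets and boxes are examples. Each tie $e$ has a hidden variable $H_e\in\{1,\dots,k\}$, where $k\ge2$.

### 2.1 Modeling interference with co-occurring mechanisms

Let $S\subseteq\{L,A,Y\}$ be the contagious layers and $T\subseteq\{L,A,Y\}$ the confounded layers. The CG $\mathcal G_{S,T}$ has the following edges:

- $L_j\to A_i$, $L_j\to Y_i$ and $A_j\to Y_i$ for all $j\in\mathcal N_i$;
- $X_i-X_j$ for every tie $ij$ and layer $X\in S$;
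- $X_i\leftarrow H_{ij}\to X_j$ for every tie $ij$ and layer $X\in T$.

The same variable $H_{ij}$ enters all layers in $T$. The mechanisms *co-occur* if $S\cap T\neq\emptyset$.

### 2.2 Statistical models of the CG

We use the usual CG factorization

$$p(h,l,a,y)=\Big(\prod_e p(h_e)\Big)\,p(l\mid h)\,p(a\mid l,h)\,p(y\mid a,l,h).$$

Here $p(h_e)\propto\exp\theta_e(h_e)$. The conditional density of each layer is proportional to $\exp\sum_C\theta_C$, where $C$ ranges over the nonempty complete sets of that layer. Each $\theta_C$ is an arbitrary continuous function of the variables in $C$ and their common parents. We call $\exp\theta_C$ a *potential*. In particular, $H_{ij}$ may modify both treatment effects and the strength of contagion between $i$ and $j$.

The parameters form a Banach space $\Theta_{S,T}$ under the supremum norm. A property is *generic* if it holds on a countable intersection of open dense sets. When the state spaces are finite, all our generic statements hold on an open set of full Lebesgue measure.

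Every such density has the following property at each unit $i$.

**(M)** The *Gibbs factors* $p(l_i\mid l_{-i},h)$, $p(a_i\mid a_{-i},l,h)$ and $p(y_i\mid y_{-i},a,l,h)$ involve only $h_{\partial i}$ and the variables of units in $\mathcal N_i$.

### 2.3 Goals and Graphical Assumptions

Following Lauritzen and Richardson (2002), setting the treatments of units in $I$ and the outcomes of units in $J$ gives

$$p(y_{-J}\mid \mathrm{do}(a_I,y_J))=\iint\sum_h p(h,l)\,p(a_{-I}\mid a_I,l,h)\,p(y_{-J}\mid y_J,a,l,h)\,da_{-I}\,dl. \tag{2}$$

Our main target is $\mathbb E[Y_i\mid\mathrm{do}(a)]$. Formula (2) also covers the peer effect $\mathbb E[Y_i\mid\mathrm{do}(y_{-i})]$. For identification we make two assumptions.

**(A1)** $\mathcal F$ is connected and its degrees lie between $2$ and $\Delta$, where $\Delta\le N/4$.

**(A2)** $\mathcal Y$ has at least $k^\Delta(k^\Delta+1)/2$ points.

Assumption (A1) allows triangles, large cliques and networks of diameter two. Assumption (A2) holds for every $k$ and $\Delta$ if one coordinate of the outcome is continuous. Treatments and covariates may be binary.

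## 3. Motivating Example

Consider a hypothetical study of an exercise program. Let $L_i$ be baseline activity, $A_i$ enrolment and $Y_i$ later blood pressure. Some pairs of friends share most of their meals, and this unrecorded fact $H_{ij}$ affects all three variables for both friends. Enrolment also spreads by word of mouth.

Adjustment for $L$ is biased, and any nearby measurement may have a direct effect on $Y_i$. Word of mouth nevertheless helps. Shared meals change a pair's propensity to enrol, and that change propagates to people whom the pair have never met. Once enrolments are known, the hidden circumstances of distant pairs become associated. Distant outcomes then supply a third view of $H_{ij}$, in addition to $Y_i$ and $Y_j$. Algebraically, the association comes from the normalizing function of the contagious layer, which depends on all hidden variables jointly.

## 4. Rank Conditions for Determining the Hidden Variables

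Write $x=(l,a)$, and let $f_i^h$ be the function $y_i\mapsto p(y_i\mid y_{-i},x,h)$, indexed by $h_{\partial i}$. For a tie $e=ij$, put $\partial e=\partial\{i,j\}$ and $B_e=(\mathcal N_i\cup\mathcal N_j)\setminus\{i,j\}$. Let $R_e$ be the set of units outside $\mathcal N_i\cup\mathcal N_j$. A *relabeling* applies a permutation of $\{1,\dots,k\}$ to each hidden variable separately.

Fix a countable dense subset of each state space. Configurations with coordinates in these subsets are *grid configurations*. The following conditions at a unit $i$ are imposed at all grid values of the observed variables held fixed.

**(R1)** The products $f_i^hf_i^{h'}$ are linearly independent, as $\{h,h'\}$ ranges over unordered pairs of values of $H_{\partial i}$, repetition allowed.

**(R2)** For each $e\in\partial i$, the functions $y_{R_e}\mapsto p(h_{\partial e},x,y_{B_e},y_{R_e})$, indexed by $h_{\partial e}$, are linearly independent.

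**(R3)** Let $a,\tilde a$ differ only at $i$, and let $h$ range over values of $H_{\partial\mathcal N_i}$. The identity is the only relabeling $\sigma$ for which $p(\sigma h,l,\tilde a)/p(h,l,a)$ depends on $h_{\partial i}$ alone.

**(R4)** The same holds for $p(\sigma h,\tilde l)/p(h,l)$ when $l,\tilde l$ differ only at $i$.

We call $p$ *regular* at $i$ if $i$ has at least two friends and (R1)–(R3) hold. It is *fully regular* if (R4) holds as well. Conditions (R1) and (R2) say that nearby and distant outcomes are informative about the hidden variables. The other two let us match labels across configurations.

A *competitor* of $p$ is a positive continuous density $p'$ with the same observed margin and at most $k$ values for each hidden variable. It need not be regular, and its hidden variables need not be independent. Proofs are deferred to the appendices.

Fix a tie $e=ij$ and grid values of $x,y_{B_e}$. Define

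$$\mathcal M_e=\operatorname{span}_{y_{R_e}}\{(y_i,y_j)\mapsto p(x,y)\}.$$

For grid points $z,w$, let $\mathcal K_z$ and $\mathcal K^w$ be the subspaces of $\mathcal M_e$ that vanish on $\{y_i=z\}$ and $\{y_j=w\}$ respectively. Let $\mathfrak A_e$ be the algebra of linear maps of $\mathcal M_e$ that leave all these subspaces invariant. These objects depend only on the observed distribution.

**Lemma 1.** *Suppose $p$ satisfies (M) and is regular at $i$ and $j$. Then $\mathcal M_e$ has dimension $k^{|\partial e|}$ and is the direct sum of the spaces*

$$\mathcal M_{e,s}=\operatorname{span}\{p(y_i,y_j\mid y_{B_e},x,h_{\partial e}):h_e=s\},\qquad s=1,\dots,k.$$

*The algebra $\mathfrak A_e$ is spanned by the $k$ projections of this decomposition. Every competitor satisfying (M) at $i$ and $j$ has the same spaces $\mathcal M_{e,s}$, up to order.*

Thus the values of $H_e$ appear as the common eigenspaces of an observable algebra. The next lemma assembles this information across ties.

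**Lemma 2.** *Let $K$ be a set of units. Suppose that, at every unit within distance five of $K$, both $p$ and a competitor $p'$ satisfy (M) and $p$ is regular. Then for each grid value $l$ there is a relabeling $\pi^l$ such that*

$$p'(\pi^l h_{\partial K},l,a,y)=p(h_{\partial K},l,a,y)\quad\text{for all }h_{\partial K},a,y.$$

*If $p$ is fully regular at these units, then $\pi^l$ does not depend on $l$.*

**Remark 1.** Condition (R1) excludes exponential families whose natural parameter is additive in the hidden variables. These can be handled separately. Suppose $\mathcal Y$ is connected and, under both $p$ and $p'$, the conditional odds ratios between friends' outcomes do not depend on $h$. Then Lemma 2 holds with (R1) weakened to linear independence of the $f_i^h$.

It remains to show that regularity can hold. Co-occurrence enters here, through (R2).

**Lemma 3.** *Assume (A1), (A2), $\{A,Y\}\subseteq T$ and $S\cap T\ne\emptyset$. For generic $\theta\in\Theta_{S,T}$, the density $p$ is regular at every unit, and fully regular if $L\in T$. Moreover, some two nonadjacent units have dependent outcomes given $(L,A)$.*

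The proofs yield the following population-level procedure.

**Algorithm 1: recovering the hidden variable model.**

1. For each tie and grid configuration, compute $\mathfrak A_e$ and its common eigenspaces $\mathcal M_{e,s}$.
2. For each unit $i$ and each $h_{\partial i}$, evaluate $\mathcal M_{ij,h_{ij}}$ at the given $y_j$. Intersect the resulting spaces over friends $j$, and normalize to obtain $f_i^h$.
3. Match labels across $y$ using ratios of these functions.
4. Expand $p(x,y)$ in the functions $f_i^h$, one unit at a time, to obtain $p(h,x,y)$.
5. Match labels across $a$ using (R3), and evaluate (2).

## 5. Identification and Estimation of Network Effects

We now give the classification.

**Theorem 1.** *Assume (A1) and (A2), and fix a unit $i$ and a treatment vector $a$.*

*(a) If $\{A,Y\}\not\subseteq T$, then (1) holds for every $\theta\in\Theta_{S,T}$.*

*(b) Suppose $\{A,Y\}\subseteq T$ and $S\cap T\ne\emptyset$. For generic $\theta$, the observed distribution determines every interventional distribution (2), among all models $\mathcal G_{S',T'}$ with at most $k$ hidden values per tie. If $L\in T$, it determines $p(h,l,a,y)$ up to a relabeling.*

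*(c) Suppose $\{A,Y\}\subseteq T$ and $S\cap T=\emptyset$. Through generic $\theta$ there is a curve in $\Theta_{S,T}$ along which the observed distribution is constant and $\mathbb E[Y_i\mid\mathrm{do}(a)]$ is not.*

*In cases (b) and (c), formula (1) is generically false.*

Part (a) is ordinary covariate adjustment and is included to complete the classification. In part (b), the recovered conditional densities also reveal whether treatments and outcomes are contagious. The word "generic" cannot be removed from (b), because $\Theta_{S,T}$ contains the submodel $\Theta_{\emptyset,T}$, to which (c) applies.

Let $\mathcal W$ be the class of hidden variable CG models covered by Theorem 1 of Wu and Bhattacharya (2024), with no restriction on the hidden state spaces. Let $\mathcal R$ be the union of the generic sets of Lemma 3 over all admissible $S$, $T$ and $k$.

**Corollary 1.** *The target $\mathbb E[Y_i\mid\mathrm{do}(a)]$ is identified on $\mathcal W\cup\mathcal R$. The two classes have no observed distribution in common. The target is given by (1) on $\mathcal W$ and by Algorithm 1 on $\mathcal R$.*

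Within this larger model, the analyst need not know $S$, $T$ or $k$, or whether treatment is ignorable.

### 5.1 Extending auto-g-computation to co-occurring mechanisms

Suppose now that we observe one realization on a network $\mathcal F_N$ with degrees between $2$ and a fixed $\Delta$. The state spaces are finite and $k$ is known.

Each unit has a known *type* from a fixed finite set and a numbering of its ties. The type of a tie records, for both endpoints, the endpoint's type and the number it gives the tie. Fix $\delta>0$ and $\rho<1$. Let $\mathcal P_N$ consist of the distributions for $S=T=\{L,A,Y\}$ that satisfy the following conditions.

**(E1)** Units of the same type have the same degree, the same Gibbs factors and the same law of $H_{\partial i}$, read through their numberings.

**(E2)** All Gibbs factors and all $p(h_e)$ are at least $\delta$. Changing one other variable in the same layer changes a Gibbs factor by at most $\rho/\Delta$ in total variation.

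Any layer may have no contagion. The true distribution lies in $\mathcal P_N$, and its shared factors do not change with $N$.

**Network asymptotics for estimation.** There is a fixed network $W$, with a set of units $K$, such that:

1. $\mathcal F_N$ contains $n\to\infty$ disjoint induced copies of $W$ with matching types and numberings. Each contains all units within distance seven of its copy of $K$.
2. Every type of tie in $\mathcal F_N$ occurs between two units of $K$.
3. Let the *pooled law* $\bar p$ be the average, over copies, of the law of a copy's observed and hidden variables. Every limit point of the true pooled laws is fully regular within distance six of $K$.

The copies need not be independent. Appendix E gives a nonempty open family of examples with $n$ proportional to $N$.

Choose $\hat p$ in the compact set $\mathcal P_N$ to minimize the Euclidean distance between the observed margin of its pooled law and the empirical distribution of the $n$ copies. Then evaluate (2) under $\hat p$.

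**Theorem 2.** *Under these conditions,*

$$\max_{i,a}\big|\mathbb E_{\hat p}[Y_i\mid\mathrm{do}(a)]-\mathbb E_p[Y_i\mid\mathrm{do}(a)]\big|=O_p(n^{-1/2}).$$

*The same rate holds uniformly for $\mathbb E[Y_i\mid\mathrm{do}(y_{-i})]$ and, after a relabeling, for all Gibbs factors.*

This also determines the mechanisms. Declare a layer contagious if changing a friend's variable in that layer can move one of its fitted Gibbs factors by more than $n^{-1/4}$. By Theorem 2, all three decisions are correct with probability tending to one, although every layer is confounded.

## 6. Discussion and Conclusions

With finite-valued confounders on ties, contagion can identify causal effects that would otherwise be unidentified. Among the graphs $\mathcal G_{S,T}$ that confound treatments with outcomes, generic identification fails exactly for those that keep contagion and confounding in separate layers.

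The results have limits. Theorem 1(b) does not cover continuous hidden variables, or irregular competitors with more hidden values than the truth. A binary outcome is covered only when recorded together with a richer outcome, although that second outcome needs no exclusion restriction. The constants in Theorem 2 depend on the margins in the rank conditions and may be large, and we do not claim an efficient algorithm for the minimization. Whether the classification extends to purely binary outcomes remains open.

## Appendix A. Proof of Lemma 1

Write $z,w$ for values of $y_i,y_j$. Write $h_{\partial e}=(s,\alpha,\beta)$, where $s=h_e$, $\alpha=h_{\partial i\setminus\{e\}}$ and $\beta=h_{\partial j\setminus\{e\}}$. Both $\alpha$ and $\beta$ take at least two values.

**Step 1: a factorization.** Fix grid points $z_0,w_0$. Let $q(z,w)$ be the conditional density of $(Y_i,Y_j)$ given all other variables. As in Chen (2007), consider the odds ratio

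$$\frac{q(z,w)\,q(z_0,w_0)}{q(z,w_0)\,q(z_0,w)}.$$

It can be computed from the Gibbs factor of $Y_i$ alone, and also from that of $Y_j$ alone. By (M), it therefore depends on $h$ only through $s$, and it does not depend on $y_{R_e}$. Call it $\phi_s(z,w)$.

Let $u_{s\alpha}$ be $f_i^{s\alpha}$ at $y_j=w_0$, and let $v_{s\beta}$ be $f_j^{s\beta}$ at $y_i=z_0$. Then $q$ is proportional to

$$b_{s\alpha\beta}(z,w)=\phi_s(z,w)\,u_{s\alpha}(z)\,v_{s\beta}(w).$$

Hence

$$p(x,y)=\sum_{s,\alpha,\beta}p(s,\alpha,\beta,x,y_{B_e},y_{R_e})\,\frac{b_{s\alpha\beta}(y_i,y_j)}{\iint b_{s\alpha\beta}}. \tag{3}$$

This step uses only (M), so it applies to competitors too.

**Step 2: a basis.** By (R2), the coefficient vectors in (3) span the whole coefficient space as $y_{R_e}$ varies. Thus the $b_{s\alpha\beta}$ span $\mathcal M_e$.

Condition (R1) implies that the $f_j^h$ are linearly independent, since a relation among them could be multiplied by any one of them. For a grid point $z$, the function $\phi_s(z,\cdot)v_{s\beta}$ is a positive multiple of $f_j^{s\beta}$ at $y_i=z$. Therefore

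$$\sum c_{s\alpha\beta}b_{s\alpha\beta}\in\mathcal K_z\iff\sum_\alpha c_{s\alpha\beta}u_{s\alpha}(z)=0\ \text{ for all }s,\beta. \tag{4}$$

The $u_{s\alpha}$ are linearly independent and continuous, and the grid is dense. So (4) shows that the $b_{s\alpha\beta}$ form a basis. It also shows that $\mathcal K_z$ has codimension $k^{|\partial j|}$.

Let $E_s$ be the coordinate projection onto $\mathcal M_{e,s}$. By (4) and its counterpart for $\mathcal K^w$, we have $E_s\in\mathfrak A_e$.

**Step 3: the algebra.** Let $G\in\mathfrak A_e$. Fix $(s,\beta)$ and $(s',\beta')$, and let $Q_{\alpha'\alpha}$ be the coefficient of $b_{s'\alpha'\beta'}$ in $Gb_{s\alpha\beta}$. For $\alpha_1\ne\alpha_2$ and a grid point $z$,

$$u_{s\alpha_2}(z)\,b_{s\alpha_1\beta}-u_{s\alpha_1}(z)\,b_{s\alpha_2\beta}\in\mathcal K_z.$$

Applying $G$ and then (4) gives

$$\sum_{\alpha'}Q_{\alpha'\alpha_1}\,u_{s\alpha_2}u_{s'\alpha'}=\sum_{\alpha'}Q_{\alpha'\alpha_2}\,u_{s\alpha_1}u_{s'\alpha'}$$

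on the grid, and hence everywhere.

If $s'\ne s$, all the products displayed have different index pairs, so (R1) gives $Q=0$. If $s'=s$, the only product common to the two sides is $u_{s\alpha_1}u_{s\alpha_2}$. Then (R1) forces the off-diagonal entries of $Q$ to vanish and its diagonal entries to agree.

Thus $G$ preserves the indices $s$ and $\alpha$, with coefficients that do not depend on $\alpha$. By symmetry, it preserves $\beta$, with coefficients that do not depend on $\beta$. Hence $G$ is a linear combination of the $E_s$.

**Step 4: competitors.** By (3) for $p'$, the space $\mathcal M_e$ lies in the span of at most $k^{|\partial e|}$ functions $b'_{s\alpha\beta}$. These must therefore form a basis, and each hidden variable on $\partial e$ has exactly $k$ values.

The equations $\sum_\alpha c_{s\alpha\beta}u'_{s\alpha}(z)=0$, in this basis, define a subspace of $\mathcal K_z$. Since $u'_{s\alpha}>0$, that subspace has codimension $k^{|\partial j|}$ in $\mathcal M_e$, so it equals $\mathcal K_z$. The same reasoning applies to $\mathcal K^w$.

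Consequently the competitor's projections $E'_s$ belong to $\mathfrak A_e\cong\mathbb R^k$. They are $k$ nonzero idempotents with pairwise products zero. They are therefore the $E_s$ in some order. ∎

## Appendix B. Proof of Lemma 2 and Remark 1

Let $g_i^h$ denote the outcome Gibbs factors of $p'$. In Steps 1–3, unit $i$ is within distance four of $K$ and configurations lie on the grid.

**Step 1: matching Gibbs factors.** Lemma 1 gives permutations $\pi_e=\pi_e(x,y)$ with $\mathcal M'_{e,\pi_e(s)}=\mathcal M_{e,s}$. For $e=ij$, evaluating both spaces at $y_j$ yields

$$\operatorname{span}\{g_i^{\pi h}:h_e=s\}=\operatorname{span}\{f_i^h:h_e=s\}.$$

Fix $h$ and intersect over $e\in\partial i$, taking $s=h_e$. By linear independence, the right sides intersect in the line through $f_i^h$. Normalization gives

$$g_i^{\pi h}=f_i^h. \tag{5}$$

Since the $f_i^h$ are distinct, (5) determines $\pi$ on $\partial i$. Those permutations therefore depend only on variables of units in $\mathcal N_i$.

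**Step 2: the labels do not depend on $y$.** Change $y_m$ for one friend $m$ of $i$, and mark the new quantities with tildes. Put $\sigma=\tilde\pi^{-1}\pi$. Given a value $h$ of $H_{\partial i}$, choose $h'\ne h$ that agrees with it on the tie $im$. This is possible because $i$ has another tie.

By Step 1 of Appendix A, the ratio of two Gibbs factors whose indices agree on $im$ changes only by a constant factor when $y_m$ changes. This holds under both $p$ and $p'$. Hence

$$\frac{f_i^h}{f_i^{h'}}=\frac{g_i^{\pi h}}{g_i^{\pi h'}}\propto\frac{\tilde g_i^{\pi h}}{\tilde g_i^{\pi h'}}=\frac{\tilde f_i^{\sigma h}}{\tilde f_i^{\sigma h'}}\propto\frac{f_i^{\sigma h}}{f_i^{\sigma h'}}.$$

By (R1), the unordered pairs $\{h,\sigma h'\}$ and $\{\sigma h,h'\}$ coincide. As $h\neq h'$, we obtain $\sigma h=h$. We may now write $\pi=\pi^x$.

**Step 3: matching joint densities.** For any set $U$ of units within distance four of $K$, we claim that

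$$p'(\pi^xh_{\partial U},x,y)=p(h_{\partial U},x,y). \tag{6}$$

For $U=\emptyset$, this is equality of the observed margins. To add a unit $i$, use

$$p(h_{\partial U},x,y)=\sum_{h_{\partial i\setminus\partial U}}p(h_{\partial U\cup\partial i},x,y_{-i})\,f_i^h(y_i)$$

and the corresponding identity for $p'$. By (5), the induction hypothesis and linear independence, the coefficients agree. Multiplying them by $f_i^h(y_i)$ completes the induction. Continuity extends (6) to all $y$, so we may integrate out $y$.

**Step 4: the labels do not depend on $a$.** Let $m$ be within distance three of $K$, and let $x=(l,a)$ and $\tilde x=(l,\tilde a)$ differ only in $a_m$. Put $\sigma=(\pi^{\tilde x})^{-1}\pi^x$. Applying (6) with $U=\mathcal N_m$ gives

$$\frac{p(\sigma h,l,\tilde a)}{p(h,l,a)}=\frac{p'(\pi^xh,l,\tilde a)}{p'(\pi^xh,l,a)}.$$

By (M) for $p'$, the right side depends only on $h_{\partial m}$. Condition (R3) makes $\sigma$ the identity on $\partial\mathcal N_m$.

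If $i$ is within distance two of $K$, this applies to every $m\in\mathcal N_i$. Together with Step 1, it shows that $\pi^x$ on $\partial i$ does not depend on $a$. Continuity extends (6) to all $a$ for sets $U$ within distance two of $K$. Taking $U=K$ proves the first assertion.

For $m$ within distance one of $K$, we may now integrate $a$ out of (6) with $U=\mathcal N_m$. The same argument with (R4) removes the dependence on $l_m$. This proves the second assertion. ∎

**Proof of Remark 1.** Independence of products was used only to match the spaces $\mathcal M_{e,s}$ and in Step 2 above. We replace these two arguments. As before, the $b_{s\alpha\beta}$ and the $b'_{s\alpha\beta}$ are bases of $\mathcal M_e$. Now the odds ratios $\phi,\phi'$ do not depend on $s$.

Let $\mathcal U$ be the evaluation of $\mathcal M_e$ at $w_0$. Its evaluation at $w$ equals both $\phi(\cdot,w)\mathcal U$ and $\phi'(\cdot,w)\mathcal U$. So multiplication by $r=(\phi/\phi')(\cdot,w)$ preserves a finite-dimensional space containing a positive function. By the Cayley–Hamilton theorem, $r$ takes finitely many values. Since $\mathcal Y$ is connected and $r(z_0)=1$, we get $\phi=\phi'$.

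We have $\mathcal M_e/\phi=\bigoplus_s\mathcal U_s\otimes\mathcal V_s$, where $\mathcal U_s=\operatorname{span}_\alpha u_{s\alpha}$ and $\mathcal V_s=\operatorname{span}_\beta v_{s\beta}$. Both families of subspaces are independent, so ranks add across summands. Each product $u'_{t\alpha}v'_{t\beta}$ thus lies in one summand. Either factor determines that summand, so it depends on $t$ alone. Comparing dimensions matches the spaces $\mathcal M_{e,s}$.

Finally, changing a friend's outcome multiplies all $f_i^h$ and $g_i^h$ by the same function, up to normalization. So (5) persists with the same labels. ∎

## Appendix C. Proof of Lemma 3

Values of marginal and conditional densities are continuous in $\theta$ and real analytic along every line in $\Theta_{S,T}$. The same holds for determinants of such values and for differences of their logarithms. If such a function is nonzero at one parameter, it is nonzero on an open dense set. For finite state spaces it is analytic on a Euclidean space, so its zero set is also Lebesgue null.

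There are countably many conditions, and finitely many for finite state spaces. It therefore suffices to give one parameter for each condition separately. Unspecified potentials are constant, and unspecified hidden laws are uniform. We allow nonnegative continuous potentials with positive normalizing functions, because adding a small constant to each preserves a nonzero determinant.

**Condition (R1).** By (A2), we can choose a distinct grid point $z_P$ for each unordered pair $P$ of values of $H_{\partial i}$. Let the unit potential of $Y_i$ at $(z_P,h)$ be one if $h\in P$ and zero otherwise.

Among these points, $f_i^hf_i^{h'}$ with $h\ne h'$ is nonzero only at $z_{\{h,h'\}}$. At $z_{\{h,h\}}$, the only nonzero product is $(f_i^h)^2$. The evaluation matrix is therefore nonsingular.

**Condition (R2).** Fix $e=ij$, $x$ and $y_{B_e}$, and put $d=|\partial e|$. By (A1),

$$d<2\Delta\le N-2\Delta\le|R_e|.$$

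Choose distinct $r_1,\dots,r_d\in R_e$. Root a spanning tree at $i$, and let $e_t$ join $r_t$ to its parent. These ties are distinct and lie outside $\partial e$. Write $g=h_{\partial e}$ and $g'=(h_{e_1},\dots,h_{e_d})$.

Let $U$ be any connected set of units containing $i,j,r_1,\dots,r_d$. Choose positive functions $\omega_m(h_{\partial m})$ for $m\in U$ such that

$$\prod_{m\in U}\omega_m=u(g)\,v(g')$$

with $u$ and $v$ injective. For example, assign a different prime to each of the $2d$ ties, and let one endpoint in $U$ contribute that prime raised to the tie's hidden value.

Choose continuous densities $\eta_1,\dots,\eta_{k+1}$ on $\mathcal Y$ with disjoint supports, and grid points $z_s$ with $\eta_s(z_s)>0$. Take a layer $X\in S\cap T$. For each $m\in U$, choose continuous densities $b_m,c_m$ on the state space of $X_m$ with disjoint supports. Require $b_m$ to be positive at the prescribed value of $X_m$, if there is one. We make $Y_{r_t}$ record $h_{e_t}$ as follows.

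- If $X\ne Y$, give $Y_{r_t}$ the unit potential $\eta_{h_{e_t}}$.
- If $X=Y$, take $b_{r_t}=\eta_{h_{e_t}}$ and $c_{r_t}=\eta_{k+1}$.

Let $\chi_m$ be a continuous $[0,1]$-valued function that equals one on the support of $c_m$ and zero on the support of every version of $b_m$. In layer $X$, use the unit potentials $b_m+\omega_mc_m$. On ties $mm'$ inside $U$, use the pair potentials $\chi_m\chi_{m'}+(1-\chi_m)(1-\chi_{m'})$. Because $U$ is connected, the conditional density of $X_U$ is

$$\frac{\prod_m b_m+u(g)v(g')\prod_m c_m}{1+u(g)v(g')}. \tag{7}$$

For each $\gamma\in\{1,\dots,k\}^d$, set $y_{r_t}=z_{\gamma_t}$. Fix the other outcomes in $R_e$, at points where $b_m>0$ if $X=Y$ and $m\in U$. The second term in the numerator of (7) then vanishes, and only $g'=\gamma$ contributes. Hence

$$p(g,x,y_{B_e},y_{R_e})=\frac{\kappa(\gamma)}{1+u(g)v(\gamma)},\qquad\kappa(\gamma)>0.$$

Up to positive row and column factors, this is the Cauchy matrix $1/(u(g)^{-1}+v(\gamma))$. It is nonsingular because $u$ and $v$ are injective.

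**Conditions (R3) and (R4).** Fix $i,l,a,\tilde a$ and a relabeling $\sigma\ne\mathrm{id}$ of $H_{\partial\mathcal N_i}$. We need

$$\Lambda(h)=\log p(\sigma h,l,\tilde a)-\log p(h,l,a)$$

to depend on a coordinate outside $\partial i$.

Suppose first that $\sigma_e\ne\mathrm{id}$ for some $e\notin\partial i$. Give $H_e$ distinct probabilities. Then $\Lambda$ is a function of $h_e$ that sums to zero and is not identically zero, so it is not constant.

Otherwise, $\sigma$ is the identity outside $\partial i$, and $\sigma_e(s)\ne s$ for some $e=ij$ and some $s$. Let $e'$ be another tie at $j$, so that $e'\in\partial\mathcal N_i\setminus\partial i$. Let the density of $A_j$ at $a_j=\tilde a_j$ take one value when $(h_e,h_{e'})=(s,1)$, and a different value otherwise. On $\{h_e=s\}$, the function $\Lambda$ is then nonzero exactly when $h_{e'}=1$.

If $L\in T$, the same constructions with $L_j$ in place of $A_j$ give (R4).

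**Dependent outcomes.** If $X=Y$, use (7) with $u=v=1$. Then $Y_i$ lies in the support of $c_i$ exactly when $Y_{r_1}$ lies in the support of $c_{r_1}$, and this event has probability $1/2$.

If $X\ne Y$, let $u$ and $v$ be injective functions of $h_e$ and $h_{e_1}$ alone. Give $Y_i$ and $Y_{r_1}$ the potentials $\eta_{h_e}$ and $\eta_{h_{e_1}}$. Their joint density given $x$, evaluated at the points $z_s$, is a rescaled Cauchy matrix.

In either case, some $2\times2$ minor of $p(y_i,y_{r_1}\mid x)$ is nonzero. By continuity, it is nonzero on a set of $x$ of positive probability. ∎

## Appendix D. Proof of Theorem 1 and Corollary 1

**Part (a).** If $Y\notin T$, then $p(y\mid a,l,h)=p(y\mid a,l)$. If $A\notin T$, then $p(h\mid a,l)=p(h\mid l)$. In either case, $\sum_hp(h\mid l)p(y\mid a,l,h)=p(y\mid a,l)$, which gives (1).

**Part (b).** Every model $\mathcal G_{S',T'}$ satisfies (M). Apply Lemma 3, and then Lemma 2 with $K$ the set of all units. For fixed $l$, the sum over $h$ in (2) is unchanged by a relabeling. It therefore agrees under $p$ and $p'$ at grid values of $l$, and by continuity at all $l$. Integration gives the first claim. If $L\in T$, the relabeling is constant, and continuity gives the second.

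**Part (c).** No layer in $T$ is contagious. Let $t_m$ be the product of the Gibbs factors of unit $m$ over the layers in $T$. The observed density is $\sum_h\prod_ep(h_e)\prod_mt_m$, multiplied by $p(l)$ if $L\notin T$.

Fix a tie $e=ij$, and let $\mathsf E$ denote averaging over $h_e$ under $p(h_e)$. For $\lambda$ near one, put

$$t_i^\lambda=\mathsf Et_i+\lambda(t_i-\mathsf Et_i),\qquad t_j^\lambda=\mathsf Et_j+\lambda^{-1}(t_j-\mathsf Et_j).$$

These functions are positive, and $\mathsf E[t_i^\lambda t_j^\lambda]=\mathsf E[t_it_j]$. No other $t_m$ involves $h_e$, so the observed density is unchanged.

We check that this curve stays in the model. Integrating $t_i^\lambda$ over $y_i$ gives a function of $(a_i,l_{\mathcal N_i},h_{\partial i})$. Integrating next over $a_i$ gives a density for $l_i$ that depends only on $h_{\partial i}$ if $L\in T$, and gives one otherwise. Successive ratios thus express $t_i^\lambda$ as a product of Gibbs factors with the permitted arguments. The same holds for $j$.

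Let $\tau(\lambda)$ be the target along the curve, for a coordinate of $Y_i$ that is not constant on $\mathcal Y$. The derivative $\tau'(1)$ is continuous in $\theta$ and analytic along lines. As in Appendix C, one parameter with $\tau'(1)\ne0$ suffices.

Let all potentials be constant, except that the unit potentials of $A_i$ and $Y_i$ involve $h_e$. Arrange that $\kappa=p(a_i\mid h_e)$ is not constant, and that the chosen coordinate of $Y_i$ has conditional mean $c+b\kappa$ for some small $b>0$. Writing $m_r=\mathsf E\kappa^r$, we obtain

$$\tau(\lambda)=c+b\,\mathsf E\frac{m_2+\lambda(\kappa^2-m_2)}{m_1+\lambda(\kappa-m_1)},\qquad \tau'(1)=b\big(m_1-m_2\,\mathsf E\kappa^{-1}\big).$$

Jensen's inequality gives $m_2>m_1^2$ and $\mathsf E\kappa^{-1}>1/m_1$. Hence $\tau'(1)<0$.

**Failure of (1).** The last parameter belongs to every $\Theta_{S,T}$ with $\{A,Y\}\subseteq T$. There the target is $c+bm_1$, whereas (1) gives $c+bm_2/m_1$. The difference is nonzero, so it is generically nonzero. ∎

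**Proof of Corollary 1.** Consider a model in $\mathcal W$. If its outcome layer is undirected, then $(Y_i,Y_j)$ is independent of $Y_{R_e}$ given $(Y_{B_e},L,A)$, so $\dim\mathcal M_e=1$. If its outcome layer is bidirected, outcomes of nonadjacent units are independent given $(L,A)$. Lemmas 1 and 3 exclude both possibilities on $\mathcal R$.

Two models in $\mathcal W$ with the same observed distribution have the same target by (1). For two models in $\mathcal R$, apply the proof of part (b) to the one with the larger $k$. ∎

## Appendix E. Proof of Theorem 2

Constants below do not depend on $N$. For a function $F$, let $o_v(F)$ be its largest change when only the variable $v$ changes. Let $o(F)$ be the vector of these values.

We use two results of Dobrushin and Föllmer (Georgii, 2011, Theorem 8.20 and Proposition 8.34). Let $\mu$ be a positive law on a finite product space. Suppose changing coordinate $j$ moves the full conditional of coordinate $i$ by at most $C_{ij}$ in total variation, where $\max_i\sum_jC_{ij}<1$. Put $D=\sum_{r\ge0}C^r$. If the full conditionals of a positive law $\mu'$ differ from those of $\mu$ by at most $\epsilon_j$ at coordinate $j$, then

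$$|\mu F-\mu'F|\le\sum_{i,j}o_i(F)D_{ij}\epsilon_j,\qquad \operatorname{Var}_\mu F\le\tfrac14\sum_{i,j}o_i(F)D_{ij}o_j(F). \tag{8}$$

**Step 1: stability and concentration.** By (E2), inequality (8) applies to each observed layer given the earlier ones, with $C$ equal to $\rho/\Delta$ times the adjacency matrix. The row and column sums of $D$ are at most $1/(1-\rho)$. For the hidden layer, (8) applies with $C=0$.

Let $P$ integrate out one layer given the earlier ones. Changing an earlier variable $v$ alters only the Gibbs factors of its children. So (8) gives

$$o_v(PF)\le o_v(F)+\sum_i\ \sum_{j\text{ child of }v}o_i(F)D_{ij},$$

where $i,j$ range over that layer. Every variable has boundedly many parents and children. Hence $P$ increases $\|o(F)\|_1$ and $\|o(F)\|_2$ by at most a constant factor.

Applying the law of total variance over the four layers now gives

$$\operatorname{Var}_pF=O(\|o(F)\|_2^2). \tag{9}$$

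Suppose the Gibbs factors and hidden probabilities of $p$ and $p'$ differ by at most $\epsilon$. Replacing one layer at a time gives

$$|\mathbb E_pF-\mathbb E_{p'}F|=O(\epsilon\|o(F)\|_1). \tag{10}$$

The same bound holds when the treatment layer is fixed by intervention.

Let $F$ be the fraction of copies showing a given observed configuration. Then $\|o(F)\|_2^2\le3|W|/n$. By (9), the empirical distribution is within $O_p(n^{-1/2})$ of the observed margin of the true pooled law. The truth is feasible in the minimization, so the same holds for the observed margin of the fitted pooled law.

**Step 2: a Lipschitz inverse.** By (E1), every pooled law satisfies (M) within distance six of $K$, with the shared Gibbs factors. By (E2), its entries are bounded below uniformly.

Consider any sequence $p'\in\mathcal P_N$ for which the distance $\epsilon$ between the observed margins of $\bar p'$ and $\bar p$ tends to zero. We claim that, after relabeling $H_{\partial K}$,

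$$|\bar p'(h_{\partial i},x,y)-\bar p(h_{\partial i},x,y)|=O(\epsilon)\quad\text{for all }i\in K. \tag{11}$$

It suffices to prove this along subsequences on which $\bar p\to q$ and $\bar p'\to q'$. The limits are positive, satisfy (M) within distance six of $K$, and have the same observed margin.

Apply Lemma 2 to $K^+=\bigcup_{i\in K}\mathcal N_i$. After a fixed relabeling, $q$ and $q'$ agree on $(H_{\partial K^+},L,A,Y)$. Conditions (R1) and (R2) are open. So eventually both $\bar p$ and $\bar p'$ satisfy (R1) on $K^+$ and (R2) on $K$.

Now follow the reconstruction at a unit $i\in K$. By Appendix A, the spaces $\mathcal M_e$, $\mathcal K_z$, $\mathcal K^w$ and $\mathfrak A_e$ for $e\in\partial i$ have the same dimensions under $\bar p$, $\bar p'$ and $q$. Here we extend operators by zero on $\mathcal M_e^\perp$. Each space is the range or kernel of a matrix built from the observed probabilities and the earlier spaces. On matrices of fixed rank, the orthogonal projections onto ranges and kernels are locally Lipschitz.

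Project the fixed matrix $\sum_s sE_s(q)$ orthogonally onto $\mathfrak A_e$. The result has $k$ separated nonzero eigenvalues. Its spectral projection for the eigenvalue near $s$ is $E_s$, which is therefore locally Lipschitz as well.

The evaluations, intersections and normalizations that give $f_i^h$ again have constant ranks. Finally, $\bar p(h_{\partial i},x,y_{-i})$ solves the full-column-rank system

$$\bar p(x,y)=\sum_{h_{\partial i}}\bar p(h_{\partial i},x,y_{-i})f_i^h(y_i).$$

Every step is locally Lipschitz, which proves (11). Since the sequence was arbitrary, the constant in (11) is uniform for large $N$ and small $\epsilon$.

**Step 3: from the window to the network.** The three Gibbs factors at $i\in K$ and the law of $H_{\partial i}$ are sums, or ratios of sums, of the entries in (11). They therefore differ by $O(\epsilon)$.

The $f_i^h$ are distinct. For small $\epsilon$, (E1) thus implies that the permutation on a tie at $i\in K$ depends only on the type of $i$ and the number it gives the tie. Every type of tie occurs inside $K$. So the two ends of any tie in $\mathcal F_N$ prescribe the same permutation, and the relabeling extends to the whole network.

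Take $p'=\hat p$. By Step 1, all Gibbs factors and hidden probabilities have error $O_p(n^{-1/2})$. Applying (10) under $\mathrm{do}(a)$ to the coordinates of $Y_i$ gives the stated bound, uniformly in $i$ and $a$. For peer effects, apply (10) to $\mathbb E_p[Y_i\mid y_{-i},A,L,H]$. This function involves boundedly many variables and differs from its fitted version by $O_p(n^{-1/2})$. ∎

**An example satisfying the assumptions.** Assume (A2) with $\Delta=2$, and take $\rho>0$ and $\delta$ small. Let $\mathcal F_N$ be a cycle whose length is a multiple of 12, with types and potentials of period 12. Let $K$ be an arc of 13 units, and let $W$ extend it by 15 units on each side. Then $n$ can be taken proportional to $N$.

First omit contagion in $Y$, in $L$ on the ties $(0,1)$ modulo 12, and in $A$ on the ties $(6,7)$ modulo 12. Each layer splits into bounded blocks. The pooled law is therefore analytic in the shared parameters and is the same for all large $N$.

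For $e=(i,i+1)$, the arc $U=\{i,\dots,i+5\}$ contains three units of $R_e$ and lies within a block of $L$ or of $A$. The constructions of Appendix C can thus be repeated periodically, with independent repetitions. Hence almost every parameter in this subfamily is fully regular where required. This includes parameters small enough to satisfy (E2) strictly.

By (10) and the openness of regularity, the assumptions then hold for all nearby periodic parameters. These include parameters with contagion on every tie in all three layers.
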